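\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{The Entropy of Patch Distances and Exact Minimax Adaptation
to Self-Similarity under Poisson Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much a denoising method gains from knowing the distances between
the patches of the noiseless image. Non-local filters are designed around these
distances, which cannot be estimated from low counts. We prove that, for an
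image of $n$ pixels and smoothly weighted patches of $m$ pixels, all the
distances can be described to relative accuracy $\eps$ by $\eps^{-2}n/m$ bits,
up to logarithmic factors. Consequently any denoiser, linear or not, which is
given the distances to this accuracy can be matched without them, using a
fraction $\eps$ more photons. We also construct one estimator which is minimax,
with leading constant arbitrarily close to one, over all classes of images
defined by bounds on patch distances. In both results the remainder is of order
$1/m$ up to logarithms, and this order cannot be improved. Finally, we identify
the Optimal Weights criterion of Jin, Grama and Liu, up to logarithms, with a
minimax risk. The estimators rely on exhaustive search.

\medskip\noindent
\textbf{Keywords} Poisson noise $\cdot$ non-local filter $\cdot$ oracle
$\cdot$ metric entropy $\cdot$ minimax adaptation
\end{abstract}

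\section{Introduction}

Photon-limited images arise in fluorescence microscopy, emission tomography and
astronomy, where the exposure is restricted by the dose, the time or the source.
Each pixel records a Poisson count, often zero, and the intensity can be
recovered only by pooling pixels. The difficulty is to decide which pixels
should be pooled.

Non-local methods take this decision by comparing patches. Examples are the
Non-Local Means of Buades, Coll and Morel (2005 \cite{BCM}), the block matching
method of Dabov, Foi, Katkovnik and Egiazarian (2007 \cite{BM3D}) and the
variational methods of Gilboa and Osher (2008 \cite{GO}). For Poisson data they
are applied either after stabilizing the variance, as in M\"akitalo and Foi
(2011 \cite{MF}), or directly, as in Salmon, Harmany, Deledalle and Willett
(2014 \cite{NLPCA}) and Duhme, Schiefelbein, B\"uther and Jiang
(2026 \cite{BMND}). In each case the comparison of noisy patches stands in for a
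comparison of noiseless ones. The experiments of Postec, Froment and Vedel
(2013 \cite{PFV}) show that the difference matters for large search windows.

Jin, Grama and Liu (2011 \cite{JGL0} and 2012 \cite{JGL}) made this substitution
explicit. They obtain oracle weights by minimizing a risk bound which involves
the unknown similarities, and then insert similarities estimated from patches.
They prove a nearly optimal rate on H\"older images when the search window is
tuned to the smoothness. With such a window a plain local mean does equally
well. This leaves open how much of the advantage of an oracle is really
accessible.

Arias-Castro, Salmon and Willett (2012 \cite{ASW}) and Maleki, Narayan and
Baraniuk (2012 \cite{MNB}) examined this question for particular models of edges
and textures. Juditsky and Nemirovski (2009 \cite{JN}) adapt, up to logarithmic
factors, to a locally shift-invariant linear filter. Blanchard, Fermanian and
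Marienwald (2024 \cite{BFM}) approach oracle convex weights for independent
vectors. None of these results covers arbitrary uses of the distances between
overlapping patches. Nor can the question be settled by estimating the distances
more accurately. A patch of $m$ pixels must receive of order $\sqrt m$ photons
before its distance to another patch can be estimated at all
(Remark~\ref{rem:est}).

In this paper we show that the distances need not be estimated. We prove that
the table of all patch distances has so few essentially different values that
one can try every one of them on a small reserved fraction of the photons. The
resulting excess risk, relative to the squared peak intensity, is a power of
$\ln n$ divided by the peak number of photons per patch. This applies to every
denoiser. It also gives an estimator that adapts to all patterns of
self-similarity with the exact minimax constant, in the sense in which
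Efromovich and Pinsker (1984 \cite{EP}) adapt to Sobolev classes. No smoothness,
stationarity or positivity of the image is assumed, and the search window is the
whole image.

The closest earlier result on describing distances is that of Indyk and Wagner
(2022 \cite{IW}). For $n$ Euclidean points with polynomially bounded aspect
ratio, the optimal number of bits is of order $\eps^{-2}n\ln n$. Here this would
be more than one bit per pixel and would have no statistical consequence. We
gain a factor $m$, up to logarithms, from the overlap of the patches.

The proof borrows several ideas. The use of the pigeonhole principle to find
relations between Laplacians comes from the sparsification of Cayley graphs by
Basu, Kothari, Liu and Meka (2025 \cite{BKLM}) and Hsieh, Lee, Mohanty,
Putterman and Zhang (2025 \cite{HLMPZ}); see \cite{BKMT} for the optimal abelian
bound. Our translations act only on a patch, so we combine this idea with the
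increasing trails of Graham and Kleitman (1973 \cite{GK}), counted as in Bodwin
(2024 \cite{Bod}). We also use the repeated extraction of spanners of Koutis
(2014 \cite{Kou}). The passage from shattering to entropy follows Alon,
Ben-David, Cesa-Bianchi and Haussler (1997 \cite{ABCH}) and Alon, Hanneke,
Holzman and Moran (2021 \cite{AHHM}).

Section~\ref{sec:main} contains the entropy bound, the estimators and their risk
bounds. Section~\ref{sec:perf} compares them with the Optimal Weights oracle and
gives lower bounds. The proofs are collected in Section~\ref{sec:proofs}.

\section{Construction of the estimator and its risk}\label{sec:main}

\subsection{The model and notation}

The pixels form the periodic grid $\I=(\mathbb Z/N\mathbb Z)^2$, with $N\ge2$
and $n=N^2$. For $z\in\I$, let $|z|$ be its distance to $0$ in the supremum
norm. An \emph{image} is any function $f:\I\to[0,\Gamma]$, where $\Gamma>0$ is
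known and may be arbitrarily small. We observe independent Poisson variables
$Y(x)$ with means $f(x)$, and write $Y\sim\Poi(f)$. With
$\|h\|^2=\sum_xh(x)^2$, the risk of an estimator is
\[
\MSE(\widehat f,f)=\frac1n\,\E\|\widehat f-f\|^2 .
\]
Estimators may be randomized. The letters $c,C$ denote positive absolute
constants which may change from line to line, and $a^+=\max(a,0)$.

A \emph{kernel} is a probability vector $\kappa$ on $\I$. It is \emph{regular
of radius} $\eta\in(0,N]$ if
\begin{equation}\label{eq:reg}
\kappa(z+u)\le e^{|u|/\eta}\kappa(z)\qquad(z,u\in\I),
\end{equation}
and then we call $m=\eta^2$ the patch size. The basic example is the
\emph{exponential kernel} $\kappa(z)\propto e^{-|z|/\eta}$, with $1\le\eta\le N$.

The patch distances and the patch brightness of $f$ are given by
$\rho_f(x,x)=0$ and
\begin{align}
\rho_f(x,y)&=\max\Big\{\frac\Gamma n,\
\Big(\sum_z\kappa(z)\,|f(x+z)-f(y+z)|^2\Big)^{1/2}\Big\},\quad x\ne y,
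\label{eq:rho}\\
\overline f(x)&=\max\Big\{\frac\Gamma n,\ \sum_z\kappa(z)f(x+z)\Big\}.\notag
\end{align}
Thus values below $\Gamma/n$ are not distinguished, and $\rho_f$ is a metric on
$\I$. We call $p_f=(\rho_f,\overline f)$ the \emph{profile} of $f$. More
generally, a profile is a pair $p=(\rho,v)$ of functions on $\I\times\I$ and on
$\I$, with $\rho(x,x)=0$ and all other entries in $[\Gamma/n,\Gamma]$. Profiles
are compared entry by entry.

A \emph{feature map} is a map $F$ from $\I$ to a Euclidean space of any
dimension, whose range has diameter at most $\Gamma$. Formula \eqref{eq:rho},
with the Euclidean norm, defines $\rho_F$. After rescaling, this covers
distances computed from $\sqrt f$, from a guide image or from learned features.

\subsection{Construction of the estimator}

The construction rests on the following deterministic theorem.

\begin{theorem}\label{th:entropy}
Let $\kappa$ be regular and $0<\eps\le1$. The set of all feature maps can be
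divided into $K$ classes, with
\begin{equation}\label{eq:K}
\ln K\le C\,\frac{n}{\eps^2m}\,\ln^7\frac n\eps ,
\end{equation}
so that $\rho_F\le(1+\eps)\rho_G$ on $\I\times\I$ whenever $F$ and $G$ are in the
same class. Likewise, the images can be divided into classes
$\cG_1,\dots,\cG_K$, with $K$ satisfying \eqref{eq:K}, so that
$p_f\le(1+\eps)p_g$ whenever $f$ and $g$ are in the same class.
\end{theorem}

The proof is given in Section~\ref{sec:pf1}. From now on put
\[
\Delta=\frac{\Gamma}{\eps^4m}\,\ln^7\frac n\eps .
\]

Consider an arbitrary rule $\Phi$ which takes counts $Y$ and a profile $p$ and
returns an image $\Phi(Y,p)$. It may use $p$ to define weights, to form groups
of patches for a transform or a low-rank approximation, or to build a non-local
penalty. Suppose that an oracle supplies the true profile to relative accuracy
$\eps$. The risk which the rule then guarantees is
\[
\mathcal R_\eps(\Phi,f)=\sup\big\{\MSE(\Phi(Y,p),f):\
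(1+\eps)^{-1}p_f\le p\le(1+\eps)p_f\big\}.
\]
Here $p$ does not depend on the noise. Some tolerance is indispensable, since
exact real numbers can encode the whole image.

\begin{theorem}\label{th:any}
Let $\kappa$ be regular and $0<\eps\le1$. For each $j$, let $p_j$ be the profile
of a fixed member of $\cG_j$. Let $Y\sim\Poi(f)$ and $Z\sim\Poi(\eps f)$ be
independent, and let $\widehat p$ minimize $\|Z/\eps-\Phi(Y,p)\|$ over
$p_1,\dots,p_K$. Then, for every rule $\Phi$ and every image $f$,
\[
\MSE(\Phi(Y,\widehat p),f)\le(1+\eps)\,\mathcal R_\eps(\Phi,f)+C\Delta .
\]
\end{theorem}

This is proved in Section~\ref{sec:pf2}. The pair $(Y,Z)$ is obtained from one
image of intensity $(1+\eps)f$ by dividing its photons at random, a standard
device for validation (see \cite{NDGW}). So a slightly longer exposure replaces
the oracle. The same proof applies if the oracle supplies $\rho_F$ for a feature
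map $F$ depending on $f$ in any way.

We next remove both the tolerance and the additional exposure from the
benchmark. For a profile $p$, define the \emph{self-similarity class} and its
minimax risk by
\[
\cF(p)=\{g:\I\to[0,\Gamma]\ :\ p_g\le p\},\qquad
\cM(p)=\inf_{\widehat g}\ \sup_{g\in\cF(p)}\MSE(\widehat g,g).
\]
The infimum is over all estimators based on $Y\sim\Poi(g)$, with $p$ known. A
bound $\rho(x,y)$ depending on $|x-y|$ expresses smoothness. Other choices
express periodicity, or the approximate repetition of patches at arbitrary
places. The class $\cF(p_f)$ consists of the images that are at least as
self-similar as $f$ and whose patches are no brighter.

Put $\tau=1/(1+\eps)$. For each $j$, fix an estimator $\Phi_j$ of $g\in\cG_j$
from an observation with law $\Poi(\tau g)$, whose maximal risk on $\cG_j$ is
within $\Gamma/n$ of the least possible. Truncation does not increase the risk,
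so we take its values in $[0,\Gamma]$.

\medskip
\noindent\rule{\textwidth}{.2pt}

\noindent\textbf{Algorithm:} Adaptive Self-Similarity Filter

\noindent\rule{\textwidth}{.2pt}

\noindent\textbf{First step:} Keep each photon of $Y$ independently with
probability $\tau$. Let $Y'$ be the counts kept and put $Z=Y-Y'$.

\noindent\textbf{Second step:} Compute $g_j=\Phi_j(Y')$ for $j=1,\dots,K$.

\noindent\textbf{Third step:} Return the image $\widehat f=g_j$ which minimizes
$\|Z/(1-\tau)-g_j\|$.

\noindent\rule{\textwidth}{.2pt}

\begin{theorem}\label{th:adapt}
Let $\kappa$ be regular and $0<\eps\le1$. For every image $f$,
\begin{equation}\label{eq:adapt}
\MSE(\widehat f,f)\le(1+\eps)^3\cM(p_f)+C\Delta .
\end{equation}
Hence, simultaneously for all profiles $p$,
\[
\sup_{f\in\cF(p)}\MSE(\widehat f,f)\le(1+\eps)^3\cM(p)+C\Delta .
\]
\end{theorem}

The proof is also in Section~\ref{sec:pf2}. With $\eps=1/\ln n$, the maximal
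risk is $(1+o(1))\cM(p)$ along every sequence of classes for which
$m\cM(p)/(\Gamma\ln^{11}n)\to\infty$.

\begin{remark}\label{rem:kernel}
The patch size can be selected from the data too. Given at most $n$ regular
kernels, for instance the exponential kernels with $\eta=1,\dots,N$, one
estimator satisfies \eqref{eq:adapt} for all of them at once. It suffices to add
a penalty in the third step; see Section~\ref{sec:pf2}.
\end{remark}

\section{Performance of the estimator}\label{sec:perf}

\subsection{Comparison with the oracle filter}

For a profile $p=(\rho,v)$, consider the criterion of \cite{JGL},
\[
r_p(x)=\min_w\Big\{\Big(\sum_yw(y)\rho(x,y)\Big)^2+\sum_yw(y)^2v(y)\Big\},
\qquad R(p)=\frac1n\sum_xr_p(x),
\]
where $w$ runs over the probability vectors on $\I$. By Theorem~1 of \cite{JGL},
the minimizer is $w_x(y)\propto(a_x-\rho(x,y))^+/v(y)$ for a suitable $a_x>0$.
Averaging whole patches with these weights gives the oracle filter
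\begin{equation}\label{eq:oracle}
f_p^*(u)=\sum_z\kappa(z)\sum_yw_{u-z}(y)\,Y(y+z).
\end{equation}
The weights are optimal only for an upper bound, and only among weighted means.
The next theorem shows that, on the class of images at least as self-similar as
a given one, no estimator does much better.

\begin{theorem}\label{th:oracle}
For every kernel and every profile $p$,
\[
\cM(p)\le\sup_{g\in\cF(p)}\MSE(f_p^*,g)\le R(p).
\]
If $\kappa$ is exponential, $\Gamma\ge1$ and $p=(\rho_f,\Gamma)$ for some image
$f$, then also
\[
\cM(p)\ge\frac{c\,R(p)}{\ln^5n}.
\]
\end{theorem}

In particular $\widehat f$ attains the oracle bound with leading constant close
to one. This consequence extends to the usual square patches.

\begin{corollary}\label{cor}
Let $0<\eps\le1$. For a regular kernel and every image $f$,
\[
\MSE(\widehat f,f)\le(1+\eps)^3R(p_f)+C\Delta .
\]
Let $\ell\ge1$ be an integer with $2\ell+1\le N$, put $m_0=(2\ell+1)^2$, and let
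$p_f^0$ be the profile for the uniform kernel on $\{|z|\le\ell\}$. There is an
estimator $\widehat f_0$ such that, for every image $f$,
\[
\MSE(\widehat f_0,f)\le(1+\eps)^5R(p_f^0)
+\frac{C\,\Gamma}{\eps^6m_0}\ln^9\frac n\eps .
\]
\end{corollary}

Both statements are proved in Section~\ref{sec:pf4}.

\subsection{Limits of adaptation}

A remainder of order $\Gamma/m$ is unavoidable, whatever leading constant is
allowed.

\begin{theorem}\label{th:lower}
For every $A\ge1$ there is $c_A>0$ with the following property. Let $\kappa$ be
exponential with $\eta$ an integer dividing $N$. Suppose that $m\le c_An$ and
$4/m\le\Gamma\le n$. Then for every estimator $\widetilde f$ there is an image
$f$ such that
\[
\MSE(\widetilde f,f)\ \ge\ A\,R(p_f)+\frac{\Gamma}{28\,m}
\ \ge\ A\,\cM(p_f)+\frac{\Gamma}{28\,m}.
\]
\end{theorem}

The proof is in Section~\ref{sec:pf5}.

\begin{remark}\label{rem:est}
The distances themselves cannot be estimated to anything like this precision.
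Take the exponential kernel with an integer $\eta\le N/2$. Compare the constant
image $\Gamma/2$ with the image obtained by adding independent signs $\pm\delta$
on one $\eta\times\eta$ square. The $\chi^2$ divergence of the second law of $Y$
from the first is
\[
\cosh(2\delta^2/\Gamma)^m-1\le\exp(2m\delta^4/\Gamma^2)-1 .
\]
It is small when $\delta^2=c\min(\Gamma/\sqrt m,\Gamma^2)$. Yet the squared
distance between a patch centred in the square and a suitable translate, before
the truncation in \eqref{eq:rho}, changes from $0$ to at least $c\delta^2$.

So if the number of photons per patch satisfies
$\ln^7n\ll\Gamma m\ll\sqrt m$, no estimator of the distances has a worst-case
error of smaller order than their whole range. In the same regime
$\Delta=o(\Gamma^2)$ for fixed $\eps$.
\end{remark}

\begin{remark}
Condition \eqref{eq:reg} cannot be dropped from Theorems~\ref{th:entropy}
and~\ref{th:any}. Take square patches of side $b$, with $4b$ dividing $N$, and
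$\Gamma=1$. Let $f=1/2$ except on the $n/(4b)$ pixels with
$u_1+u_2\equiv0\pmod{4b}$, where $f$ takes either of the values $1/2$ and $1$.
Each such pixel is a corner of a patch containing no other one, and some patches
contain none. The distance between two such patches is $1/n$ or $1/(2b)$,
according to the value of the pixel. Thus the distances, known within a factor
$2$, determine $f$. Without them, Lemma~\ref{lem:assouad} below gives a risk of
at least $c/b$, even if the exposure is doubled.
\end{remark}

The results are statistical rather than numerical. The powers of $\ln n$ have
not been optimized, and the search over $K$ classes is not feasible in practice.
The computational lower bounds for clustering of Even, Giraud and Verzelen
(2024 \cite{EGV}) suggest that the remainder $1/m$ may be out of reach in
polynomial time, but we do not prove this.

\section{Proofs of the main results}\label{sec:proofs}

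\subsection{Proof of Theorem \ref{th:entropy}}\label{sec:pf1}

By scaling we may take $\Gamma=1$. For a pair $e=\{x,y\}$ of distinct pixels,
consider the quadratic form
\[
L_e(h)=L_{x,y}(h)=\sum_z\kappa(z)\,(h(x+z)-h(y+z))^2,\qquad h\in\mathbb R^{\I}.
\]
We write $\preceq$ for the order on quadratic forms. An inequality between such
forms holds for feature maps as well, by summing over coordinates. The function
$(x,y)\mapsto L_{x,y}(h)^{1/2}$ satisfies the triangle inequality, and
\eqref{eq:reg} gives
\begin{equation}\label{eq:shift}
L_{x+u,y+u}\preceq \exp(|u|/\eta)\,L_{x,y}.
\end{equation}

Put $k=\lceil2\log_2n\rceil$. Divide $\I$ into rectangular \emph{blocks} with
sides of at most $s=\lceil\eta/k\rceil$ pixels. Each block has diameter at most
$\eta/k$, and their number $B=\lceil N/s\rceil^2$ satisfies
\begin{equation}\label{eq:B}
B\le\min(n,\ 4k^2n/m).
\end{equation}

The first lemma says that any sufficiently long list of pairs contains one whose
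distance is controlled by the earlier ones.

\begin{lemma}\label{lem:relation}
In every sequence $e_1,\dots,e_q$ of $q\ge4kB$ distinct pairs there is an index
$j$ such that
\[
L_{e_j}\preceq30k\sum_{i<j}L_{e_i}.
\]
\end{lemma}

\begin{proof}
Regard each pair as an edge between the blocks containing its two pixels. This
gives a multigraph on $B$ vertices, possibly with loops. Traversing $\{x,y\}$
from $x$ to $y$ has \emph{displacement} $y-x\in\I$. Fix an orientation of every
loop. A \emph{trail} is a walk in this multigraph whose edges have strictly
increasing indices, and which traverses loops in their fixed orientation.

\emph{There are many trails.} Any set of at least $kB$ edges contains a trail of
length $k$. To see this, place a walker on every block and process the edges in
increasing order. At an ordinary edge the two walkers at its ends exchange
places. At a loop the walker on that block traverses it. Every edge moves at
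least one walker, so some walker makes at least $k$ steps.

For a set $S$ of edges, let $X(S)$ be the number of its $k$-element subsets that
can be traversed as a trail. Deleting one edge from each of them leaves no trail
of length $k$, so $X(S)\ge|S|-kB$. Let $S$ contain each of the $q$ edges
independently with probability $1/2$. Taking expectations gives
\[
2^{-k}X(\{e_1,\dots,e_q\})\ge q/2-kB\ge kB.
\]
Hence there are at least $kB2^k>B^2n$ such subsets. Therefore two trails of
length $k$, with different edge sets, have the same initial block, the same
final block and the same total displacement.

\emph{Two such trails give a relation.} If they end with the same edge, they
traverse it in the same direction. We may then delete it from both, and the
three coincidences persist. Since the edge sets differ, repeating this leaves
two nonempty trails with different last edges. Let $e_j$ be the one of these two
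edges with the larger index. Say that it belongs to the first trail and is
traversed from $x$ to $y$. All the other edges of both trails have index less
than $j$.

Starting from the block of $x$, follow the rest of the first trail backwards and
then the second trail forwards. This walk has $r<2k$ steps and total
displacement $y-x$. It uses only edges of index less than $j$, each at most
twice. Write its steps as $(x_i,y_i)$, $1\le i\le r$, and put
\[
z_0=x,\qquad z_i=z_{i-1}+y_i-x_i,\qquad u_i=z_{i-1}-x_i=z_i-y_i .
\]
Then $z_r=y$. The pixels $x$ and $x_1$ lie in one block, and so do $y_i$ and
$x_{i+1}$. Since $u_{i+1}=u_i+y_i-x_{i+1}$, we get $|u_i|\le i\eta/k\le2\eta$.
The triangle inequality, the Cauchy--Schwarz inequality and \eqref{eq:shift}
give
\[
L_{x,y}\preceq r\sum_{i=1}^rL_{z_{i-1},z_i}
\preceq2k\exp(2)\sum_{i=1}^rL_{x_i,y_i}
\preceq4k\exp(2)\sum_{i<j}L_{e_i}.
\]
Finally, $4\exp(2)<30$.
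\end{proof}

Say that a set $E$ of pairs is \emph{shattered} if there are numbers
$\theta_e>0$, $e\in E$, such that for every $S\subset E$ some feature map $F$
satisfies
\[
L_e(F)\ge(1+\eps)\theta_e\quad(e\in S),\qquad
L_e(F)\le\theta_e\quad(e\in E\setminus S).
\]
We shall use the matrix Khintchine inequality \cite[Theorem 4.1.1]{Tropp}. If
the $M_e$ are symmetric matrices of order at most $n$ and the $\sigma_e$ are
independent uniform signs, then
\begin{equation}\label{eq:khin}
\E\Big\|\sum_e\sigma_eM_e\Big\|_{\rm op}
\le\Big(2\ln(2n)\,\Big\|\sum_eM_e^2\Big\|_{\rm op}\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:shatter}
A shattered set has at most $V=C\eps^{-2}(n/m)\ln^5n$ elements.
\end{lemma}

\begin{proof}
Put $A_e=L_e/\theta_e$ and $A=\sum_{e\in E}A_e$. Scan $E$ in nondecreasing order
of $\theta_e$. Select $e$ unless $A_e$ is dominated by $30k$ times the sum of the
forms already selected. Fewer than $4kB$ pairs are selected. Otherwise we could
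apply Lemma~\ref{lem:relation} to the selected sequence and divide by
$\theta_{e_j}$. Since $\theta_{e_i}\le\theta_{e_j}$ for $i<j$, this would
contradict the selection of $e_j$.

Remove the selected pairs and start afresh on the remaining ones, for a total of
\[
J=\lceil960\,k\,\eps^{-2}\ln(2n)\rceil
\]
rounds. Let $E_0$ be the set of all selected pairs and $E_1=E\setminus E_0$.
Then $|E_0|\le4kBJ$. A pair $e\in E_1$ was rejected in every round. Adding the
$J$ corresponding inequalities gives $A_e\preceq(30k/J)A$.

Every $A_e$ vanishes on the kernel of $A$. On the range of $A$, the matrices
$M_e=A^{-1/2}A_eA^{-1/2}$ satisfy
\[
\sum_{e\in E_1}M_e^2\preceq\frac{30k}J\sum_{e\in E_1}M_e
\preceq\frac{30k}J\,\mathrm{Id}.
\]
By \eqref{eq:khin} and the choice of $J$, there is a partition
$E_1=S_+\cup S_-$ such that
\[
-\frac\eps4A\preceq\sum_{e\in S_+}A_e-\sum_{e\in S_-}A_e\preceq\frac\eps4A .
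\]
We may assume that $|S_+|\ge|S_-|$. The right inequality can be written as
\[
\Big(1-\frac\eps4\Big)\sum_{S_+}A_e
\preceq\Big(1+\frac\eps4\Big)\sum_{S_-}A_e+\frac\eps4\sum_{E_0}A_e .
\]
Evaluating it at the feature map associated with $S=S_+$, we obtain
\[
\Big(1-\frac\eps4\Big)(1+\eps)|S_+|
\le\Big(1+\frac\eps4\Big)|S_+|+\frac\eps4|E_0| .
\]
As $(1-\eps/4)(1+\eps)-(1+\eps/4)\ge\eps/4$, this gives $|S_+|\le|E_0|$. Hence
$|E|\le3|E_0|\le12kBJ$, and \eqref{eq:B} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:entropy}]
We use the halving argument of \cite{AHHM}. Put $t_j=n^{-2}(1+\eps)^j$. A
\emph{question} is a couple $(e,j)$, where $e$ is a pair and $j$ runs from $0$
to the first index with $t_j\ge1$. The number $D$ of questions satisfies
$\ln(D+1)\le C\ln(n/\eps)$. A feature map $F$ answers \emph{low} if
$L_e(F)\le t_j$, answers \emph{high} if $L_e(F)\ge t_{j+1}$, and otherwise gives
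no answer.

A family $\mathcal H$ of feature maps \emph{shatters} a set of questions if every
pattern of answers to these questions is given by some member of $\mathcal H$.
Let $\nu(\mathcal H)$ be the number of sets it shatters. The empty set is
shattered exactly when $\mathcal H$ is nonempty. A shattered set cannot contain
two questions with the same pair $e$. Hence Lemma~\ref{lem:shatter} gives
$\nu(\mathcal H)\le(D+1)^V$.

Fix a question, and let $\mathcal H_0$ and $\mathcal H_1$ be the subfamilies
answering low and high. A set shattered by either of them omits this question
and is shattered by $\mathcal H$. If it is shattered by both, it is still
shattered by $\mathcal H$ when the question is added. Therefore
\begin{equation}\label{eq:halve}
\nu(\mathcal H)\ge\nu(\mathcal H_0)+\nu(\mathcal H_1).
\end{equation}

We now attach a record to each feature map $F$. Start with the family
$\mathcal H$ of all feature maps and go through the questions in a fixed order.
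At each question, guess the answer whose subfamily has the larger value of
$\nu$, guessing low in case of a tie. If $F$ gives the opposite answer, record
the question and replace $\mathcal H$ by the subfamily giving that opposite
answer. Otherwise change nothing.

The family always contains $F$. By \eqref{eq:halve}, every recorded question
divides $\nu(\mathcal H)$ by at least two. So a record has at most
$V\log_2(D+1)$ entries, and the number $K$ of possible records satisfies
\[
\ln K\le V\log_2(D+1)\,\ln(D+1).
\]
This is \eqref{eq:K}.

The whole procedure can be replayed from the record alone. The record therefore
determines an answer to every question, and $F$ contradicts none of them. In
particular, two maps $F,G$ with the same record never give opposite answers.
Given $e=\{x,y\}$, let $j\ge0$ be the least index with $t_j\ge\rho_G(x,y)^2$.
Then $G$ answers low to $(e,j)$, so
\[
L_e(F)<t_{j+1}\le(1+\eps)^2\rho_G(x,y)^2 .
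\]
Thus $\rho_F\le(1+\eps)\rho_G$, which proves the first assertion.

For images we also record the brightness. By \eqref{eq:reg}, the function
$\ln\overline f$ is Lipschitz with constant $1/\eta$, and its values lie in
$[-\ln n,0]$. Divide $\I$ into at most $Cn/(\eps^2m)$ rectangles of diameter at
most $\eps\eta/6$. Record $\lfloor6\eps^{-1}\ln\overline f\rfloor$ at one fixed
pixel of each. Two images with the same record satisfy
$|\ln\overline f-\ln\overline g|\le\eps/2\le\ln(1+\eps)$. The additional records
change only the constant in \eqref{eq:K}.
\end{proof}

\subsection{Proof of Theorems \ref{th:any} and \ref{th:adapt}}\label{sec:pf2}

We need a standard bound for selection on held-out data, in a form valid at all
count levels.

\begin{lemma}\label{lem:select}
Let $g_j$ be finitely many fixed images, and let $\pi_j>0$ with
$\sum_j\pi_j\le1$. Let $Z\sim\Poi(tf)$ with $t>0$, let $0<\eps\le1$, and let
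$\widehat\jmath$ minimize
\[
\|Z/t-g_j\|^2+\frac{24\Gamma}{\eps t}\ln\frac1{\pi_j}.
\]
Then, for every $i$,
\[
\E\|g_{\widehat\jmath}-f\|^2\le(1+\eps)\|g_i-f\|^2
+\frac{36\Gamma}{\eps t}\ln\frac1{\pi_i}.
\]
\end{lemma}

\begin{proof}
Put $\xi=Z/t-f$, $h_j=g_j-g_i$ and $\lambda=\eps t/(12\Gamma)$. We have
$|\lambda h_j(x)/t|\le1$, and $e^s-1-s\le s^2$ for $|s|\le1$. Hence
\[
\ln\E e^{\lambda\langle\xi,h_j\rangle}
\le\sum_xtf(x)\Big(\frac{\lambda h_j(x)}t\Big)^2
\le\frac{\lambda\eps}{12}\|h_j\|^2 .
\]
So the variable
$W=\max_j\{\lambda\langle\xi,h_j\rangle-\lambda\eps\|h_j\|^2/12+\ln\pi_j\}$
satisfies $\E e^W\le1$, and therefore $\E W\le0$. By the definition of
$\widehat\jmath$,
\begin{align*}
\|g_{\widehat\jmath}-f\|^2
&\le\|g_i-f\|^2+2\langle\xi,h_{\widehat\jmath}\rangle
+\frac2\lambda(\ln\pi_{\widehat\jmath}-\ln\pi_i)\\
&\le\|g_i-f\|^2+\frac\eps6\|h_{\widehat\jmath}\|^2+\frac2\lambda(W-\ln\pi_i).
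\end{align*}
Insert $\|h_{\widehat\jmath}\|^2\le2\|g_{\widehat\jmath}-f\|^2+2\|g_i-f\|^2$ and
take expectations. The result follows from $(1+\eps/3)/(1-\eps/3)\le1+\eps$ and
$1/(1-\eps/3)\le3/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:any}]
Let $\cG_i$ be the class of $f$. By Theorem~\ref{th:entropy},
$(1+\eps)^{-1}p_f\le p_i\le(1+\eps)p_f$, so
$\MSE(\Phi(Y,p_i),f)\le\mathcal R_\eps(\Phi,f)$. Apply Lemma~\ref{lem:select}
conditionally on $Y$, with $g_j=\Phi(Y,p_j)$, $\pi_j=1/K$ and $t=\eps$. Then
take expectations, divide by $n$ and use \eqref{eq:K}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:adapt}]
Let $\cG_i$ be the class of $f$. Every $g\in\cG_i$ satisfies $\tau p_g\le p_f$.
Apart from the diagonal zeros, each entry of $p_{\tau g}$ is at most the larger
of $\Gamma/n$ and the corresponding entry of $\tau p_g$. Hence
\[
\tau g\in\cF(p_f)\qquad\text{for all }g\in\cG_i .
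\]
An estimator for the class $\cF(p_f)$, applied to an observation with law
$\Poi(\tau g)$ and divided by $\tau$, is thus an estimator of $g\in\cG_i$. Its
maximal risk is multiplied by at most $\tau^{-2}$. By the choice of $\Phi_i$,
\[
\MSE(\Phi_i(Y'),f)\le(1+\eps)^2\cM(p_f)+\Gamma/n .
\]

The counts $Y'\sim\Poi(\tau f)$ and $Z\sim\Poi((1-\tau)f)$ are independent, and
$1-\tau\ge\eps/2$. Lemma~\ref{lem:select}, applied conditionally on $Y'$ with
$\pi_j=1/K$, gives \eqref{eq:adapt}, because $\Gamma/n\le\Delta$. The second
assertion follows since $f\in\cF(p)$ implies $\cF(p_f)\subset\cF(p)$.
\end{proof}

To obtain Remark~\ref{rem:kernel}, merge the lists of candidates for the
different kernels. Give weight $1/(nK_\kappa)$ to each of the $K_\kappa$
candidates of the kernel $\kappa$. The additional term $\ln n$ in
Lemma~\ref{lem:select} is absorbed by the right side of \eqref{eq:K}.

\subsection{Proof of Theorem \ref{th:oracle} and Corollary \ref{cor}}
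\label{sec:pf4}

Our lower bounds use the following form of Assouad's lemma (see \cite{Tsy}).

\begin{lemma}\label{lem:assouad}
Let the functions $h_j:\I\to[0,\Gamma/2]$ have disjoint supports and satisfy
$\|h_j\|^2\le\Gamma$. Put $g_\sigma=\Gamma/2+\sum_j\sigma_jh_j$ with
$\sigma_j\in\{0,1\}$. For every estimator $\widehat g$,
\[
\max_\sigma\MSE(\widehat g,g_\sigma)\ge\frac1{14\,n}\sum_j\|h_j\|^2 .
\]
\end{lemma}

\begin{proof}
Let $P,P'$ be the laws of the counts for two vectors $\sigma$ which differ only
at $j$. Their Hellinger affinity is
\[
\exp\Big(-\frac12\sum_x\big(\sqrt{\Gamma/2+h_j(x)}-\sqrt{\Gamma/2}\big)^2\Big)
\ge\exp\Big(-\frac{\|h_j\|^2}{4\Gamma}\Big)\ge e^{-1/4}.
\]
By the Cauchy--Schwarz inequality, $\sum\min(P,P')\ge e^{-1/2}/2>0.3$. On the
support of $h_j$, the two squared errors of any estimate add up to at least
$\|h_j\|^2/2$. The mean of their expectations is therefore at least
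$0.3\,\|h_j\|^2/4\ge\|h_j\|^2/14$. Average over $\sigma$ and sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
Let $p=(\rho,v)$ and $g\in\cF(p)$. Applying Jensen's inequality to
\eqref{eq:oracle} gives
\[
\E\|f_p^*-g\|^2\le\sum_x\sum_z\kappa(z)\,
\E\Big(\sum_yw_x(y)Y(y+z)-g(x+z)\Big)^2 .
\]
For fixed $x$, Minkowski's inequality bounds the contribution of the bias by
$(\sum_yw_x(y)\rho_g(x,y))^2$. The contribution of the variance is at most
$\sum_yw_x(y)^2\,\overline g(y)$. Since $p_g\le p$, the upper bound follows.

For the lower bound let $p=(\rho_f,\Gamma)$, and write $\mathbf B(x,a)$ for the
closed balls of the metric $\rho_f$.

\emph{Step 1: functions that are Lipschitz for $\rho_f$ are self-similar.}
Write $\kappa(z)=e^{-|z|/\eta}/S$, where $S\ge\max(1,c\eta^2)$. We have
$\kappa(u)\kappa(z-u)\le\kappa(z)/S$ for every $u$, and $\kappa(u)\le n^{-3}$
when $|u|>3\eta\ln n$. Summing separately over $|u|\le3\eta\ln n$ and over the
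other $u$, we get
\[
\kappa*\kappa\le C(\ln n)^2\,\kappa+n^{-3}.
\]
Since $\rho_f(x,y)\ge\Gamma/n$ for $x\ne y$, it follows that
\[
\sum_z\kappa(z)\,\rho_f(x+z,y+z)^2\le Q\,\rho_f(x,y)^2,\qquad Q=C\ln^2n\ge1 .
\]
Consequently, an image $g$ satisfying $|g(x)-g(y)|\le Q^{-1/2}\rho_f(x,y)$ for
all $x,y$ belongs to $\cF(p)$.

\emph{Step 2: choice of a scale.} Put $T=\lfloor\log_2n\rfloor+1$. Since
$\Gamma/n\le r_p(x)\le\Gamma$, there is $a\le\sqrt\Gamma$ such that the set
$\mathbf X=\{x:2a^2\le r_p(x)<4a^2\}$ satisfies
\begin{equation}\label{eq:scale}
4a^2|\mathbf X|\ge nR(p)/T .
\end{equation}
For $x\in\mathbf X$, uniform weights on $\mathbf B(x,a)$ give
$2a^2\le a^2+\Gamma/|\mathbf B(x,a)|$. Hence
\begin{equation}\label{eq:ball}
|\mathbf B(x,a)|\le\Gamma/a^2 .
\end{equation}

\emph{Step 3: separated clusters.} We use the ball-growing argument of
\cite{Awe}. Put $\delta=a/(2T)$ and start with $\mathbf X'=\mathbf X$. Pick
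$x\in\mathbf X'$. Since $2^T>n$, there is $i\in\{0,\dots,T-1\}$ with
\[
|\mathbf X'\cap\mathbf B(x,2(i+1)\delta)|
\le2\,|\mathbf X'\cap\mathbf B(x,2i\delta)| .
\]
Declare $\mathbf X'\cap\mathbf B(x,2i\delta)$ a cluster, remove the larger ball
from $\mathbf X'$, and repeat until $\mathbf X'$ is empty. The clusters
$\mathbf C_j$ cover at least half of $\mathbf X$, and their mutual distances
exceed $2\delta$.

Define
\[
h_j(y)=Q^{-1/2}\big(\delta-\rho_f(y,\mathbf C_j)\big)^+ .
\]
These functions have disjoint supports. Each support lies in a ball
$\mathbf B(x,a)$ with $x\in\mathbf X$, so $\|h_j\|^2\le\Gamma$ by
\eqref{eq:ball}. Also $h_j\le\sqrt\Gamma/2\le\Gamma/2$. A sum of some of the
$h_j$ equals their maximum, so it is Lipschitz with constant $Q^{-1/2}$. By
Step~1, all the images $g_\sigma$ of Lemma~\ref{lem:assouad} belong to $\cF(p)$.
That lemma and \eqref{eq:scale} give
\[
\cM(p)\ge\frac{\delta^2|\mathbf X|}{28\,nQ}\ge\frac{c\,R(p)}{T^3Q}
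\ge\frac{c\,R(p)}{\ln^5n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The first assertion follows from Theorems~\ref{th:adapt} and~\ref{th:oracle}.
For the second, let $\kappa_0$ be the uniform kernel on the square, and put
\[
\ell'=\lceil(1-\eps/4)\ell\rceil,\qquad
\eta=\frac{\eps\ell}{4\ln(n^3/\eps)},\qquad
\kappa(z)\propto\exp\big(-(|z|-\ell')^+/\eta\big).
\]
This kernel is regular of radius $\eta$. Its normalizing constant is at least
$(2\ell'+1)^2\ge m_0/(1+\eps)$. For $|z|>\ell$ we have $|z|-\ell'\ge\eps\ell/4$.
Therefore
\[
\kappa\le(1+\eps)\kappa_0+\eps n^{-3}.
\]
In view of the truncation at $\Gamma/n$, the quantities $\rho_f^2$ and
$\overline f$ for $\kappa$ are at most $1+2\eps$ times those for $\kappa_0$.
Hence $R(p_f)\le(1+\eps)^2R(p_f^0)$. It remains to apply the first assertion to
$\kappa$, noting that $\eta^2\ge c\,\eps^2m_0/\ln^2(n/\eps)$.
\end{proof}

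\subsection{Proof of Theorem \ref{th:lower}}\label{sec:pf5}

Tile $\I$ by squares of side $\eta$ and put
$\delta=\sqrt{\Gamma/m}\le\Gamma/2$. Let $h_j$ be $\delta$ times the indicator
of the $j$-th tile. By Lemma~\ref{lem:assouad}, some $f=g_\sigma$ satisfies
$\MSE(\widetilde f,f)\ge\delta^2/14$. It suffices to show that
$A\,R(p_f)\le\delta^2/28$ for every such $f$.

Fix an integer $T\ge1$. Let $(a_1,a_2)\in\{0,\dots,\eta-1\}^2$ be the position
of a pixel in its tile. Define the \emph{type} of the pixel to consist of the
two integers $\lfloor Ta_i/\eta\rfloor$ and the values of $f$ on the
$(2T+1)\times(2T+1)$ array of tiles centred at its own tile. There are at most
$K_T=T^2\,2^{(2T+1)^2}$ types.

If $x$ and $y$ have the same type, their positions differ by less than $\eta/T$
in each coordinate. Hence $f(x+z)=f(y+z)$, unless $|z|>T\eta$ or $z$ belongs to
an $\eta$-periodic set of density at most $2/T$. The first set has $\kappa$-mass
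at most $C/T$, because $\sum_z|z|\kappa(z)\le C\eta$. So has the second, because
$\kappa$ varies by a factor of at most $e$ on each tile. Using $\Gamma\le n$, we
obtain
\[
\rho_f(x,y)^2\le C\delta^2/T+\Gamma/n .
\]
At each pixel, take uniform weights on the pixels of the same type. The variance
terms of one type add up to at most $\Gamma$. Therefore
\[
R(p_f)\le\frac{C\delta^2}T+\frac{(K_T+1)\Gamma}n
=\delta^2\Big(\frac CT+\frac{(K_T+1)\,m}n\Big).
\]
Choose $T$ large and then $c_A$ small, both depending only on $A$, so that the
last bracket is at most $1/(28A)$. The second inequality of the theorem follows
from Theorem~\ref{th:oracle}. \qed

\end{document}
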